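# Kernel Memory from Overlapping Cubes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the capacity theorem of Nowicki and Siegelmann: any finite set of input-output pairs with distinct inputs in $\mathbb R^n$ is stored exactly by a kernel memory with a piece-wise Mercer kernel. The kernel used here is the normalized volume shared by two cubes. Small cubes placed at distinct inputs are disjoint, so the Gram matrix is the identity, and the piece-wise Mercer condition is verified by halving the kernel. The only outside result needed is Fubini's theorem. The kernel is continuous, and the proof holds in every dimension. We also examine the same authors' statement that the attractors of recall are fixed points or 2-cycles. It fails in general, as an attracting 3-cycle shows. For narrow cubes, a continuous generalized sigmoid in the hidden layer and a linear output layer, every trajectory converges to a fixed point.

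## Introduction

An associative memory is expected to return each stored output when shown the matching input. The linear pseudoinverse rule [2] guarantees this for linearly independent inputs, so the guarantee covers at most $n$ pairs in dimension $n$. Nowicki and Siegelmann [1] applied the rule in the feature space of a kernel. Their central result, Theorem 1 of [1], says that the restriction then disappears: every finite sample can be stored using a kernel from a class they call piece-wise Mercer.

A proof has two tasks. It must show that the Gram matrix is invertible, and that the kernel belongs to the required class. In this paper one observation does both: distant cubes do not meet.

### Earlier Proofs for Kernel Memories

The argument in [1] starts from a Gaussian and lowers its peak to obtain an auxiliary kernel. It then uses Pólya's criterion, Mercer's theorem and a splitting of the Gram matrix. The step that uses Pólya's criterion does not extend to all dimensions (Remark 3). We know of no other published proof of the full statement.

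Later work treats exact storage without the piece-wise Mercer condition. Valle and Lobo [3] obtain an invertible matrix by sharpening the kernel until the normalized matrix approaches the identity. Iatropoulos, Brea and Gerstner [4] take invertibility from Micchelli's interpolation theorem [5].

The work closest to ours is the zero-temperature limit in [4], where the kernel becomes the indicator of a ball. There, separated patterns have identity Gram matrix and recall converges. That limiting kernel is not positive semidefinite, however: three collinear points spaced at $0.9$ times the radius have Gram determinant $-1$.

### Localized Kernels

Our ingredients are classical. Overlap volumes are a standard source of positive definite functions; for balls they give Euclid's hat [6], and they underlie Kanerva's sparse distributed memory [7]. The cube version is the product hat kernel, which appears in the random binning of Rahimi and Recht [8]. It is well known that a sufficiently small support makes an interpolation matrix diagonal [9]. Compact support also isolates patterns in the energy-based memories of [10].

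The contribution here is to notice that this choice makes the piece-wise Mercer condition immediate, which reduces the whole capacity theorem to a few lines.

### Organization

We first describe the model and state the capacity theorem, then turn to iterated recall. Proofs are collected in Materials and Methods. The complete proof of the main theorem consists of Sections 3.1 and 3.2. Nothing else in the paper is needed for it.

## Results and Discussion

### 2.1 The Heteroassociative Model

Let $\mathbf x_1,\dots,\mathbf x_m\in\mathbb R^n$ be the inputs, binary or real, and let $\mathbf y_1,\dots,\mathbf y_m\in\mathbb R^p$ be the outputs. They form the columns of matrices $\mathbf X$ and $\mathbf Y$. Given a kernel $K$, the memory of [1, equations (9)–(12)] responds to a query $\mathbf x$ with

$$
\mathbf y=\mathbf Y\mathbf S^{-1}\mathbf z(\mathbf x),\qquad s_{ij}=K(\mathbf x_i,\mathbf x_j),\qquad z_i(\mathbf x)=K(\mathbf x_i,\mathbf x).
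\tag{1}
$$

A symmetric kernel is *Mercer* if $\iint K(\mathbf u,\mathbf v)g(\mathbf u)g(\mathbf v)\,d\mathbf u\,d\mathbf v\ge0$ for every real $g\in L^2(\mathbb R^n)$. We write $\|\cdot\|$ for the Euclidean norm and $a_+=\max(a,0)$.

**Definition 1** ([1, Definition 3]) *A kernel $K$ is piece-wise Mercer, with parameters $\delta,\mu>0$, if some Mercer kernel $K'$ satisfies*

$$
K'=K\ \text{ where }\|\mathbf u-\mathbf v\|\ge\delta,\qquad
K'=K-\mu\ \text{ where }\mathbf u=\mathbf v,\qquad
K'\le K\ \text{ where }\|\mathbf u-\mathbf v\|\le\delta.
\tag{2}
$$

### 2.2 Capacity in Any Input Dimension

For a width $h>0$, define the *cube kernel*

$$
K_h(\mathbf u,\mathbf v)=\prod_{k=1}^n\Big(1-\frac{|u_k-v_k|}{h}\Big)_+ .
\tag{3}
$$

**Theorem 1** *For every $m$ and every sample $(\mathbf x_i,\mathbf y_i)$, $i=1\dots m$, with distinct inputs, there is a piece-wise Mercer kernel for which the memory (1) returns $\mathbf y_i$ on each input $\mathbf x_i$.*

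*More precisely, take any $\delta>0$ with $\|\mathbf x_i-\mathbf x_j\|\ge\delta$ for all $i\ne j$, and put $h=\delta/\sqrt n$. Then $K_h$ is such a kernel. It is continuous and Mercer, it satisfies Definition 1 with this $\delta$, and it gives $\mathbf S=\mathbf I$.*

The first paragraph is Theorem 1 of [1]. The proof is given in Sections 3.1 and 3.2.

**Remark 1** Distinctness is implicit in the statement in [1] and is used in its proof. It cannot be dropped, since two equal inputs give two equal rows of $\mathbf S$.

The small width only serves to make $\mathbf S$ diagonal. A separate short argument (Section 3.3) shows that the kernel may be chosen before the sample is known.

**Proposition 1** *Fix any $h>0$. For every finite sample with distinct inputs, $K_h$ gives an invertible $\mathbf S$, and the memory (1) returns $\mathbf y_i$ on each $\mathbf x_i$.*

### 2.3 The Autoassociative Model

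Now let $\mathbf Y=\mathbf X$ and feed the output back as the next query. With an activation $f$ applied coordinatewise in the second layer and a linear output layer, the network of [1, Section 2.3] iterates

$$
\mathbf x(t+1)=F(\mathbf x(t)),\qquad F(\mathbf x)=\mathbf X\,f\big(\mathbf S^{-1}\mathbf z(\mathbf x)\big).
\tag{4}
$$

Following [1], call $f$ a *generalized sigmoid* if it is bounded, monotone and piecewise differentiable, fixes $0$ and $1$, and satisfies $f'<\theta<1$ near both points.

Theorem 2 of [1] asserts that, for such $f$, all attractors are fixed points or 2-cycles. This is false as stated. Example 1 in Section 3.5 has an attracting 3-cycle, although its kernel is continuous and piece-wise Mercer and $\mathbf S=\mathbf I$. The conclusion does hold, with no 2-cycles at all, once the cubes are narrow enough.

**Theorem 2** *Let $K=K_h$, and suppose $\|\mathbf x_i-\mathbf x_j\|_\infty\ge2h$ for all $i\ne j$. Let $f$ be nondecreasing, with $f(0)=0$ and $f(1)=1$. Then every trajectory of (4) converges. If $f$ is continuous, the limit is a fixed point of $F$.*

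The proof is in Section 3.4. For any sample with distinct inputs, a small enough $h$ meets the hypotheses of Theorems 1 and 2 together.

**Remark 2** The limit need not be a stored pattern. For instance, $\mathbf 0$ is a fixed point whenever $\|\mathbf x_i\|_\infty\ge h$ for all $i$.

### 2.4 Conclusions

Unbounded capacity of the kernel memory follows from the disjointness of small cubes. The argument produces an explicit continuous kernel and requires no matrix estimates. Convergence of recall is a separate matter. It does not follow from the piece-wise Mercer condition, but it does hold for (4) under the separation assumed in Theorem 2.

## Materials and Methods

### 3.1 The Cube Kernel is Piece-wise Mercer

**Lemma 1** *Let $h>0$ and $\delta=h\sqrt n$. The kernel $K_h$ is continuous, Mercer, and piece-wise Mercer with parameters $\delta$ and $\mu=\frac12$. Moreover,*

$$
K_h(\mathbf u,\mathbf u)=1,\qquad K_h(\mathbf u,\mathbf v)=0\ \text{ if }\ \|\mathbf u-\mathbf v\|\ge\delta.
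\tag{5}
$$

*Proof.* Continuity and (5) are read off from (3), since $\|\mathbf u-\mathbf v\|\ge h\sqrt n$ forces $|u_k-v_k|\ge h$ for some $k$.

Let $\varphi_{\mathbf u}$ be $h^{-n/2}$ times the indicator of the cube $\mathbf u+[0,h)^n$. The intervals $[a,a+h)$ and $[b,b+h)$ overlap in length $(h-|a-b|)_+$. Hence $K_h(\mathbf u,\mathbf v)=\langle\varphi_{\mathbf u},\varphi_{\mathbf v}\rangle$ in the feature space $L^2(\mathbb R^n)$, and

$$
\iint K_h(\mathbf u,\mathbf v)g(\mathbf u)g(\mathbf v)\,d\mathbf u\,d\mathbf v=\int\Big(\int g(\mathbf u)\varphi_{\mathbf u}(\mathbf w)\,d\mathbf u\Big)^2d\mathbf w\ge0 .
$$

Fubini's theorem applies because $2|g(\mathbf u)g(\mathbf v)|\le g(\mathbf u)^2+g(\mathbf v)^2$ and $\int K_h(\mathbf u,\mathbf v)\,d\mathbf v=h^n$.

So $K_h$ is Mercer, and so is $K'=\frac12K_h$. This $K'$ satisfies (2): both kernels vanish at distance $\delta$ or more, they differ by $\frac12$ on the diagonal, and $K'\le K_h$ because $K_h\ge0$. ∎

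### 3.2 Exact Association

*Proof of Theorem 1.* The inputs are distinct and finite in number, so a $\delta$ as in the statement exists. Lemma 1 gives the stated properties of $K_h$. By (5), $\mathbf S=\mathbf I$ and $\mathbf z(\mathbf x_i)=\mathbf e_i$, the $i$-th coordinate vector. The response (1) to $\mathbf x_i$ is therefore $\mathbf Y\mathbf e_i=\mathbf y_i$. ∎

**Remark 3** Lemma 1 replaces two steps of [1] that do not hold as written.

First, Lemma 1 of [1] infers the Mercer property of $K$ from the pointwise bound $K\ge K'$. This inference is invalid because $g$ may change sign, so we checked the property directly.

Second, Example 1 of [1] uses Pólya's convexity criterion, which is one-dimensional. Its auxiliary kernel has a continuous radial profile that is linear on $[0,\delta]$ and Gaussian beyond. With the choice $\sigma=\delta/2$ made in Lemma 3 of [1], the Gaussian has nonzero second derivative at $\delta$, so the profile is not $C^2$. Schoenberg [11] showed that the profile of a continuous radial positive definite function on $\mathbb R^n$ has a continuous derivative of order $\lfloor(n-1)/2\rfloor$ on $(0,\infty)$; see also [12]. That auxiliary kernel is therefore not Mercer for $n\ge5$.

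### 3.3 One Kernel for All Samples

We need the familiar fact that distinct translates of a cube's indicator are linearly independent, and we include its proof.

*Proof of Proposition 1.* Let $\mathbf c\in\mathbb R^m$ be nonzero. Among the indices with $c_j\ne0$, choose $j$ so that $\mathbf x_j$ has the least sum of coordinates. Every other $\mathbf x_i$ with $c_i\neq0$ then exceeds $\mathbf x_j$ in some coordinate. For small $\varepsilon>0$, the corner $\mathbf x_j+[0,\varepsilon)^n$ thus lies in the cube at $\mathbf x_j$ and misses the cubes at these other inputs.

On this corner, $\sum_ic_i\varphi_{\mathbf x_i}=c_jh^{-n/2}\ne0$. Consequently

$$
\mathbf c^T\mathbf S\mathbf c=\Big\|\sum_ic_i\varphi_{\mathbf x_i}\Big\|_{L^2}^2>0,
$$

and $\mathbf S$ is invertible. Since $\mathbf z(\mathbf x_i)=\mathbf S\mathbf e_i$, the response to $\mathbf x_i$ is $\mathbf Y\mathbf e_i=\mathbf y_i$. ∎

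### 3.4 Convergence of Recall

*Proof of Theorem 2.* The boxes $B_i=\{\mathbf u:\|\mathbf u-\mathbf x_i\|_\infty<h\}$ are pairwise disjoint, and $K_h(\mathbf x_i,\cdot)$ vanishes outside $B_i$. Hence $\mathbf S=\mathbf I$ and

$$
F(\mathbf u)=
\begin{cases}
f\big(K_h(\mathbf x_i,\mathbf u)\big)\,\mathbf x_i, & \mathbf u\in B_i,\\
\mathbf 0, & \mathbf u\text{ in no box}.
\end{cases}
$$

In the first case $F(\mathbf u)=s\mathbf x_i$ with $0\le s\le1$.

**Step 1. A move to another box lowers the norm of the center.** Suppose $s\mathbf x_i\in B_j$ with $j\ne i$ and $0\le s\le1$. If $\|\mathbf x_j\|_\infty\ge\|\mathbf x_i\|_\infty$, then

$$
\|\mathbf x_i-s\mathbf x_i\|_\infty=(1-s)\|\mathbf x_i\|_\infty\le\|\mathbf x_j\|_\infty-s\|\mathbf x_i\|_\infty\le\|\mathbf x_j-s\mathbf x_i\|_\infty<h .
$$

This puts $s\mathbf x_i$ in both $B_i$ and $B_j$, which is impossible. So $\|\mathbf x_j\|_\infty<\|\mathbf x_i\|_\infty$.

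**Step 2. The trajectory eventually stays at $\mathbf 0$ or in one box.** If every state lies in a box, then by Step 1 the box changes at most $m-1$ times. Otherwise the trajectory reaches $\mathbf 0$. If $\mathbf 0$ lies in no box, it is fixed. If $\mathbf 0\in B_i$, then $B_i$ contains the whole segment from $\mathbf 0$ to $\mathbf x_i$, so the trajectory never leaves $B_i$.

**Step 3. Within one box the motion is monotone.** Suppose the trajectory remains in $B_i$. From the next step on, $\mathbf x(t)=s_t\mathbf x_i$ with $s_t\in[0,1]$ and $s_{t+1}=\psi(s_t)$, where

$$
\psi(s)=f\Big(\prod_{k=1}^n\Big(1-\frac{(1-s)\,|(\mathbf x_i)_k|}{h}\Big)_+\Big).
$$

The function $\psi$ is nondecreasing on $[0,1]$. So the sequence $s_t$ is monotone and bounded, and it converges.

Finally, if $f$ is continuous then so is $F$, and the limit of a trajectory is a fixed point. ∎

### 3.5 Example of an Attracting 3-Cycle

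**Example 1** Take $n=1$, the patterns $x_1=45$ and $x_2=96$, and the kernel $K_{50}$. By Lemma 1 this kernel is piece-wise Mercer with $\delta=50<|x_1-x_2|$, and $\mathbf S=\mathbf I$. Use the ramp

$$
f(t)=\min\Big\{1,\ \frac{(50t-1)_+}{8}\Big\}.
$$

It equals $0$ near $0$ and $1$ near $1$, and it is a continuous generalized sigmoid. The map (4) becomes

$$
F(x)=45\,r(|x-45|)+96\,r(|x-96|),\qquad r(d)=\min\Big\{1,\ \frac{(49-d)_+}{8}\Big\}.
$$

Both stored patterns are fixed points. However,

$$
F(48)=45+\tfrac{96}{8}=57,\qquad F(57)=45+96=141,\qquad F(141)=0+\tfrac{96}{2}=48 .
$$

Moreover, $F=141$ on the whole interval $[55,86]$, which is a neighborhood of $57$. Since $F$ is continuous, every start close to the cycle $48\to57\to141\to48$ lands on it within three steps. This is an attractor of period three.

**Remark 4** Placing the activation in the output layer instead, as in Lemma 4 of [1], does not restore the claim. Take $m=n=1$ and $x_1=h=4$, so that recall is $x\mapsto f\big((4-|x-4|)_+\big)$. Choose a smooth, bounded, increasing $f$ with $f(1)=2$, $f(2)=4$, $f(4)=7$ and $f'(2)=0$. Then $2\to4\to7\to2$ is a cycle. It attracts because the map is locally Lipschitz and has derivative zero at $2$.

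The energy calculation in [1, equation (31)] identifies the feature vector of a linear combination of patterns with the same combination of their feature vectors. A nonlinear feature map does not allow this.
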